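\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\grad}{\operatorname{grad}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\SDP}{\mathrm{SDP}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Second-order points of the balanced cut relaxation:\\
a bounded approximation ratio starts at rank five}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rank-$k$ relaxation of minimum balanced cut, in which the vertices of a graph with non-negative weights are mapped to unit vectors of $\R^k$ that sum to zero. Liu and Boumal used this problem to test Riemannian augmented Lagrangian and exact penalty methods, expecting it to be easier for $k>1$. We determine how far a second-order convergence guarantee can be upgraded to a guarantee on the cost. For $k=2,3,4$, we construct local minimizers whose cost exceeds that of the best bisection by an arbitrarily large factor. For $k\geq5$, every second-order point is within a constant factor of the semidefinite relaxation. The best factor is at least $1+2/(k-3)$ and at most $1+2/k+O(k^{-4/3})$, independently of the size of the graph. The upper bound applies to all limit points of both methods, provided the subproblems are solved to vanishing second-order tolerances and, for the exact penalty method, the penalty weight grows without bound.
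\end{abstract}

\section{Introduction}

Let $L$ be the Laplacian of a graph with weights $w_{ij}\geq0$ on an even number $n\geq4$ of vertices. This paper is about the problem
\begin{equation}\label{eq:P}
\begin{aligned}
&\min_X && E(X)=\tr(X^TLX)=\sum_{i<j}w_{ij}\|x_i-x_j\|^2\\
&\text{subject to} && X\in\M=\mathrm{Oblique}(n,k),\\
&&& h(X)=\|X^Te\|^2=0.
\end{aligned}
\end{equation}
Here $\M$ is the manifold of $n\times k$ matrices with unit rows $x_1,\dots,x_n$, and $e$ is the all-ones vector. For $k=1$, the optimal value $\OPT$ is four times the weight of a minimum bisection. For $k\geq n$, it is the value $\SDP\leq\OPT$ of the standard semidefinite relaxation.

Liu and Boumal~\cite{LB} introduced a Riemannian augmented Lagrangian method (RALM) and a Riemannian exact penalty method via smoothing (REPMS) for problems on manifolds with extra constraints. Problem~\eqref{eq:P} is their first application.\footnote{The cost is printed in~\cite[\S5.1.1]{LB} as $-\frac14\tr(X^TLX)$. We drop the factor and use the sign for which the cost counts cut edges, as the text there intends.} They show that feasible limit points satisfying the linear independence constraint qualification (LICQ) are first-order points and, for RALM with a suitable subsolver, second-order points. For~\eqref{eq:P}, they also express the heuristic expectation that taking $k>1$ makes the problem easier.

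Two questions remain. First, the gradient of $h$ vanishes on the feasible set, so LICQ never holds, and it is not clear what the algorithms converge to. Second, stationarity says nothing by itself about the cost. A low-rank solution is meant to stand in for the semidefinite one, so we would like its cost to be at most a fixed multiple of $\SDP$. A relative bound is the natural requirement, because the graphs worth cutting are those whose optimal value is much smaller than their total weight.

We answer both questions. In particular, we find the ranks at which such a bound exists, and the leading term of the best possible relative error.

\subsection{Contributions}

Call $X$ a \emph{second-order point} if it satisfies the usual first- and second-order necessary conditions for~\eqref{eq:P}, with the constraint written as $X^Te=0$ (Definition~\ref{def:sop}). Let $\alpha_k$ be the smallest constant such that
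\[
E(X)\leq\alpha_k\cdot\SDP
\]
for every graph as above and every second-order point $X$ with $k$ columns. Set $\alpha_k=\infty$ if there is no such constant.

\begin{theorem}\label{thm:main}
We have $\alpha_2=\alpha_3=\alpha_4=\infty$. There is an absolute constant $C$ such that, for all $k\geq5$,
\[
1+\frac{2}{k-3}\ \leq\ \alpha_k\ \leq\ 1+\frac2k+\frac{C}{k^{4/3}}.
\]
The lower bounds persist if the graph must be connected, $X$ must be a local minimizer that is isolated up to orthogonal transformations, and $\SDP$ is replaced with $\OPT$.
\end{theorem}

Thus rank $(2+o(1))/\varepsilon$ is necessary and sufficient to guarantee a relative error $\varepsilon\to0$ on all graphs.

Our first contribution is the pair of examples behind the lower bounds, in Section~\ref{sec:lower}. The one for $k=4$ consists of two linked cycles in the three-dimensional sphere. Either cycle alone would contract to a point, but the balance constraint makes them hold each other in place.

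Our second contribution is the matching upper bounds, in Section~\ref{sec:upper}. They require no genericity, spectral gap or random model. Section~\ref{sec:alg} shows that they apply to the limit points of RALM, and of REPMS with growing penalty, when the subsolver meets vanishing second-order tolerances. The proofs are in the appendix.

\subsection{Related literature}

Problem~\eqref{eq:P} is a Burer--Monteiro factorization~\cite{BM}. Boumal et al.~\cite{BVB} show that second-order points of smooth factorizations with $m$ constraints are optimal for almost all costs once the rank is about $\sqrt{2m}$. Tang and Toh~\cite{TT} study the feasible set of~\eqref{eq:P}, including its singular points, and obtain such a result for regular points of equipartition problems. This is the closest work on the same problem. It needs a generic cost and a rank of order $\sqrt n$. For Max-Cut, exact optimality can fail at ranks that grow with $n$~\cite{WW,OSV}.

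At constant rank, Montanari~\cite{Mon} and Mei et al.~\cite{MMMO} bound the error of second-order points without the balance constraint. The bound of~\cite{MMMO} is $1/(k-1)$ times the range of the cost over the feasible set. It is a relative bound for Max-Cut, but not for a Laplacian cost that is minimized. Bisection is treated there by centering the adjacency matrix. Recent work studies sharpness for the maximization of positive semidefinite forms on products of spheres~\cite{Sharp}, and objective gaps for other classes of semidefinite programs~\cite{GL}. We are not aware of an earlier relative guarantee at constant rank for~\eqref{eq:P}.

Without the balance constraint, a connected Laplacian cost has no spurious local minimizers for $k\geq3$~\cite{MTG,MB}, whereas twisted cycles are spurious for $k=2$~\cite{WSG}. McRae and Boumal~\cite{MB} also obtain error bounds for noisy synchronization when $k\geq4$, and the factor $(k-1)/(k-3)$ already appears in their constants. Convergence of Riemannian augmented Lagrangian methods under conditions weaker than LICQ is studied in~\cite{YS,ACFH}.

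Several of our tools are classical. Testing the Hessian with projections of constant vectors is standard for harmonic maps into spheres~\cite{Leung}, and related test directions underlie~\cite{MMMO,MB}. Restoring balance by a conformal motion goes back to Hersch~\cite{Hersch}. We also use the IMS localization technique for Schr\"odinger operators~\cite{Simon}.

\section{Preliminaries and notations}

Norms are Euclidean or Frobenius unless marked otherwise. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants, which may change from line to line. We view the rows of a matrix as column vectors. More generally, an \emph{array} $F$ has rows $f_1,\dots,f_n$ in some Euclidean space, and $E(F)=\sum_{i<j}w_{ij}\|f_i-f_j\|^2$. This includes vectors $\phi\in\R^n$. The array $\phi F$ has rows $\phi_if_i$.

\subsection{Gradients and Hessians on the oblique manifold}

Given $X\in\M$ and $b\in\R^k$, define
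\[
P_i=I-x_ix_i^T,\qquad \omega_i=\ip{x_i}{(LX)_i}=\frac12\sum_jw_{ij}\|x_i-x_j\|^2,\qquad \nu_i=\omega_i-\ip{x_i}{b}.
\]
Note that $\omega_i\geq0$ and $\sum_i\omega_i=E(X)$. Let $S=L-\operatorname{Diag}(\nu)$ and
\[
H(F,F')=\sum_{i,j}S_{ij}\ip{f_i}{f_j'},\qquad H(F)=H(F,F)=E(F)-\sum_i\nu_i\|f_i\|^2.
\]
A matrix $V$ is tangent to $\M$ at $X$ if $v_i\perp x_i$ for all $i$. We call it \emph{admissible} if, in addition, $\sum_iv_i=0$.

Let $\pi$ be a twice continuously differentiable function of one variable, and take $b=-\pi'(h(X))X^Te$. The usual formulas for spheres give
\begin{equation}\label{eq:gradhess}
\grad(E+\pi\circ h)(X)=2(SX-eb^T),\qquad \ip{V}{\Hess(E+\pi\circ h)(X)V}=2H(V)
\end{equation}
for all admissible $V$.

\subsection{Optimality conditions}

\begin{definition}[Second-order point]\label{def:sop}
A feasible $X$ is a second-order point of~\eqref{eq:P} if there exists $b\in\R^k$ such that
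\begin{equation}\label{eq:sop}
SX=eb^T\qquad\text{and}\qquad H(V)\geq0\ \text{ for all admissible }V.
\end{equation}
\end{definition}

At such a point, write $b=\beta u$ with $\beta\geq0$ and $\|u\|=1$, where $u$ is arbitrary if $b=0$. Let $z_i=\ip{x_i}{u}$, and let $\xi^\perp$ be the component of a vector $\xi$ orthogonal to $u$. Then $\sum_iz_i=0$. Summing the rows of $SX=eb^T$ and taking the inner product with $u$ gives
\begin{equation}\label{eq:beta}
\beta\sum_i(1-z_i^2)=-\sum_i\omega_iz_i\leq E(X).
\end{equation}
This bound on the multiplier deteriorates near the bisections, where all $z_i$ may be close to $\pm1$. Our estimates must be uniform there.

\section{Limit points of the Riemannian methods}\label{sec:alg}

At iteration $t$, both methods of~\cite{LB} approximately minimize a function $E+\pi_t\circ h$ on $\M$. Call the result $X_t$. We run the methods indefinitely.

For RALM, $\pi_t(s)=\gamma_ts+\rho_ts^2/2$ up to an additive constant. The next multiplier is $\gamma_t+\rho_th(X_t)$, clipped to a fixed bounded interval. The weight $\rho_t>0$ is multiplied by a fixed factor larger than one, unless $h$ has decreased by a fixed factor.

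For REPMS, $\pi_t(s)$ is either $\rho_t\sqrt{s^2+\kappa_t^2}$ or $\rho_t\kappa_t\log(2\cosh(s/\kappa_t))$, with non-increasing smoothing parameters $\kappa_t>0$. We consider the version in which $\rho_t$ is multiplied by a fixed factor larger than one at each iteration.

\begin{proposition}\label{prop:limit}
Let $k\geq3$. In either method, suppose that
\begin{equation}\label{eq:tol}
\|\grad(E+\pi_t\circ h)(X_t)\|\leq\epsilon_t\qquad\text{and}\qquad\Hess(E+\pi_t\circ h)(X_t)\succeq-\epsilon_tI,
\end{equation}
with $\epsilon_t\to0$. Then every limit point of $(X_t)$ is feasible and is a second-order point. Every local minimizer of~\eqref{eq:P} is also a second-order point.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

The tolerances~\eqref{eq:tol} are those of~\cite[Prop.~3.4]{LB}. For $k\geq5$, we conclude that $\limsup_tE(X_t)\leq\alpha_k\cdot\SDP$ from any starting point.

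\section{Lower bounds}\label{sec:lower}

Our examples are stable in the following strong sense.

\begin{definition}[Trap]
A feasible point $\bar X$, with orbit $\mathcal O=\{\bar XQ:Q\in\mathrm O(k)\}$, is a trap if there exist $\bar\gamma,c>0$ such that
\[
E(X)+\bar\gamma h(X)\geq E(\bar X)+c\operatorname{dist}(X,\mathcal O)^2\qquad\text{for all $X\in\M$ near $\mathcal O$.}
\]
\end{definition}

A trap is a local minimizer of~\eqref{eq:P}, isolated up to orthogonal transformations. By~\eqref{eq:gradhess}, it is a second-order point with $b=0$.

Traps also affect the subproblems. If $\gamma_0\geq\bar\gamma$ lies in the clipping interval, then $X_t=\bar X$ is a run of RALM in which every subproblem is solved to local optimality. If $\rho_t\to\infty$ in either method, the minimizers of $E+\pi_t\circ h$ over a small compact neighborhood of $\mathcal O$ satisfy $h\to0$ and $\limsup E\leq E(\bar X)$. They therefore approach $\mathcal O$, and are eventually local minimizers on $\M$.

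\subsection{Two linked cycles at rank four}

A great circle in $\mathbf S^3$ can be shortened by translating it in a direction normal to its plane. Suppose a second circle of the same mass lies in the orthogonal plane. To keep the total sum zero, the points of the second circle must then bunch up along that circle. For fine polygons, this costs about twice what the translation gains. We take two decagons, and join them by light edges that make the configuration rigid. The result is a weighted Desargues graph.

\begin{proposition}\label{prop:four}
Let $k=4$. Consider the graph on vertices $A_t,B_t$, $t\in\mathbb Z/10\mathbb Z$, with edges $A_tA_{t+1}$ and $B_tB_{t+3}$ of weight $1$ and edges $A_tB_t$ of weight $\varepsilon$. For all sufficiently small $\varepsilon>0$, it has a trap $X$ with $E(X)\geq7$, whereas $\OPT\leq40\varepsilon$.

Moreover, for every sufficiently large multiple $n$ of $20$, there is a connected, regular, unweighted graph on $n$ vertices with $\OPT\leq2n$ and a trap $X$ with $E(X)\geq n^2/53$.
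\end{proposition}
\begin{proof}
See Appendix~\ref{app:four}.
\end{proof}

\subsection{Two parallel spheres at every rank}

Now place two copies of a finely discretized sphere on top of each other, and join them by a matching. The constraint prevents the copies from contracting in the same direction. A sufficiently heavy matching prevents them from contracting in opposite directions. Comparing the required weight with the cost of the spheres gives the following.

\begin{proposition}\label{prop:spheres}
Let $k\geq2$. Let $\alpha>0$ be arbitrary if $k\leq3$, and let $0<\alpha<(k-1)/(k-3)$ otherwise. There is a connected weighted graph with a trap $X$ such that $E(X)>\alpha\cdot\OPT$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:spheres}.
\end{proof}

\section{Matching upper bounds}\label{sec:upper}

Let $Y$ be a feasible point of small cost, with any number of columns. The natural directions in which to leave $X$ have rows $P_iGy_i$, for a matrix $G$. These violate the balance constraint. Discarding the offending $G$ is not an option: if $Y$ has one column, the $k$ constraints may exclude them all. For large $k$, we instead repair all but about $k^{2/3}$ of the constraints by a small correction.

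\begin{proposition}\label{prop:large}
There are absolute constants $C$ and $k_0\geq5$ such that $\alpha_k\leq1+2/k+Ck^{-4/3}\leq2$ for all $k\geq k_0$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:large}.
\end{proof}

At small rank there are no directions to spare. We use $Y$ to select two weakly coupled parts of the graph, and apply a separate conformal motion to each. Roughly speaking, each part has $k-2$ directions that do not increase the cost, and balance imposes $k$ equations. A direction survives when $2(k-2)>k$.

\begin{proposition}\label{prop:five}
There is an absolute constant $C$ such that $\alpha_k\leq C$ for all $k\geq5$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:five}.
\end{proof}

Theorem~\ref{thm:main} follows from Propositions~\ref{prop:four}, \ref{prop:spheres}, \ref{prop:large} and~\ref{prop:five}, the last one covering $5\leq k<k_0$.

\section{Conclusion}

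For minimum balanced cut, second-order stationarity implies a relative guarantee on all graphs exactly when the rank is at least five. Below that rank, even exact local solutions of the subproblems of RALM and REPMS can be arbitrarily poor. As the rank grows, the worst relative error is asymptotic to $2/k$.

We have not determined $\alpha_k$ exactly for any $k\geq5$, and the constant our proof gives at $k=5$ is very large. The guarantees concern the relaxed cost at limit points; rounding and iteration counts are separate matters. It would be interesting to know whether $\alpha_k=(k-1)/(k-3)$ for all sufficiently large $k$.

\appendix

\section{Proof of Proposition~\ref{prop:limit}}\label{app:limit}

One lemma covers all the penalties.

\begin{lemma}\label{lem:limit}
Let $k\geq3$, and let the derivatives $\pi_t'$ be bounded below on $[0,\infty)$, uniformly in $t$. If~\eqref{eq:tol} holds with $\epsilon_t\to0$, then $b_t=-\pi_t'(h(X_t))X_t^Te$ is bounded, and every feasible limit point of $(X_t)$ is a second-order point.
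\end{lemma}
\begin{proof}
Suppose that $\|b_t\|\to\infty$ along a subsequence, on which we may assume $X_t\to X$ and $b_t/\|b_t\|\to u$. By~\eqref{eq:gradhess}, the component of $b_t$ orthogonal to any row of $X_t$ is bounded. Hence all rows of $X$ equal $\pm u$. Since $\|X_t^Te\|\leq n$, eventually $\pi_t'(h(X_t))>0$, so that $\ip{u}{X^Te}\leq0$. Thus at least two rows of $X$, say $i$ and $j$, equal $-u$, and $\nu_i,\nu_j\to+\infty$. As $k\geq3$, there is a unit vector $v$ orthogonal to rows $i$ and $j$ of $X_t$. The matrix with $v_i=v$, $v_j=-v$ and other rows zero is admissible at $X_t$, and $H(V)\to-\infty$. This contradicts~\eqref{eq:tol}.

Now let $(X_t,b_t)\to(X,b)$ along a subsequence, with $X$ feasible. Then $SX=eb^T$. Passing to a further subsequence, the admissible spaces at $X_t$ converge to a space $\mathcal A$ of dimension at least $n(k-1)-k$. Its elements are admissible at $X$, and $H\geq0$ on $\mathcal A$.

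If $X$ has rank at least two, then $\sum_iP_i$ is invertible. The admissible space at $X$ then has dimension $n(k-1)-k$, so it equals $\mathcal A$. Otherwise, all rows equal $\pm x$ for some $x$, and the admissible space is $e^\perp\otimes x^\perp$, of dimension $n(k-1)-k+1$. For each non-zero $s\perp e$, the space $s\otimes x^\perp$ has dimension $k-1\geq2$, so it meets $\mathcal A$ non-trivially. Hence $s^TSs\geq0$ for all $s\perp e$, which implies~\eqref{eq:sop}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
The lemma applies to both methods, so it suffices to show that $h(X_t)\to0$. If $\rho_t$ is bounded in RALM, this follows from the update rule. In all other cases $\rho_t\to\infty$. If $h(X_t)$ stayed away from zero along a subsequence, then $\pi_t'(h(X_t))\to\infty$ and $b_t$ would be unbounded.

Finally, let $\bar X$ be a local minimizer of~\eqref{eq:P}. Let $X_t$ minimize $E(X)+th(X)+\|X-\bar X\|^4$ over a small compact neighborhood of $\bar X$ in $\M$. Then $X_t\to\bar X$, so the gradient and Hessian of the quartic term at $X_t$ tend to zero. The lemma applies with $\pi_t(s)=ts$.
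\end{proof}

\section{Proof of Proposition~\ref{prop:four}}\label{app:four}

Both examples rely on the following criterion.

\begin{lemma}\label{lem:trap}
Let $X$ be feasible with $LX=\lambda X$, and take $b=0$, so that $S=L-\lambda I$. Suppose that $H(V)\geq0$ for all admissible $V$, with equality only if $V=X\Omega$ for a skew-symmetric $\Omega$. Then $X$ is a trap, and $E(X)=n\lambda$.
\end{lemma}
\begin{proof}
The point $X$ is critical for $E+\gamma h$ on $\M$, with Hessian form $2H(V)+2\gamma\|V^Te\|^2$. Consider the unit tangent vectors $V$ that are orthogonal to the orbit. On this compact set, $H(V)>0$ wherever $V^Te=0$. Hence the Hessian form is positive on the whole set for large $\gamma$. Taylor expansion in the directions normal to the orbit, and invariance under $\mathrm O(k)$, give the quadratic growth.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:four}]
Let $\zeta=e^{\mathrm i\pi/5}$ and $c_l=2-2\cos(\pi l/5)$. Consider the functions that are multiples of $\zeta^{lt}$ on each of the two cycles. On these, $L$ acts as
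\[
\begin{pmatrix}c_l+\varepsilon&-\varepsilon\\-\varepsilon&c_{3l}+\varepsilon\end{pmatrix}.
\]
Let $\lambda\in[c_1,c_1+\varepsilon]$ be the smaller eigenvalue for $l=1$. For $\varepsilon>0$, it has a unit eigenvector $(p,q)$ with $p>q>0$, which tends to $(1,0)$ as $\varepsilon\to0$. Since $c_9=c_1$, the matrix for $l=3$ has the eigenvector $(q,p)$ with the same eigenvalue. Identify $\R^4$ with $\mathbb C^2$ and set
\[
x_{A_t}=(p\zeta^t,\ q\zeta^{3t}),\qquad x_{B_t}=(q\zeta^t,\ p\zeta^{3t}).
\]
Then $X$ is feasible, $LX=\lambda X$ and $E(X)\geq20c_1>7$. Separating the two cycles shows that $\OPT\leq40\varepsilon$.

The automorphism $t\mapsto t+5$ sends $X$ to $-X$. Hence an admissible $V$ splits into an odd and an even part under this map. Both parts are admissible, and they are orthogonal for $H$. We check the hypothesis of Lemma~\ref{lem:trap} on each.

\emph{Odd part.} Odd functions have frequencies $l\in\{\pm1,\pm3,5\}$. For small $\varepsilon$, the smallest eigenvalue of $L$ on them is $\lambda$, and its eigenspace is spanned by the four columns of $X$. Thus $H(V)\geq0$, with equality only if $V=X\Omega$ for some matrix $\Omega$. In that case, tangency says that the quadratic form $x^T\Omega x$ vanishes at all rows of $X$. For $x=(x',x'')\in\mathbb C^2$, write this form as
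\[
s_1|x'|^2+s_2|x''|^2+\operatorname{Re}\big(g_1(x')^2+g_2\overline{x'}x''+g_3x'x''+g_4(\overline{x''})^2\big),
\]
with $s_l$ real and $g_l$ complex. At $A_t$, it equals
\[
s_1p^2+s_2q^2+\operatorname{Re}\big((g_1p^2+g_2pq)\zeta^{2t}+(g_3pq+g_4q^2)\zeta^{4t}\big).
\]
The frequencies $0,\pm2,\pm4$ are distinct modulo $10$, so the three coefficients vanish. The vertices $B_t$ give the same equations with $p$ and $q$ exchanged. As $p>q>0$, all $s_l$ and $g_l$ are zero. Thus $\Omega$ is skew-symmetric.

\emph{Even part.} We show that $H$ is positive definite on even admissible matrices. These form a space that varies continuously with $\varepsilon\geq0$, because the fields $(P_i\xi)_i$ are even and $\sum_iP_i$ is invertible. It therefore suffices to treat $\varepsilon=0$. Write
\[
v_{A_t}=(\mathrm i\phi_t\zeta^t,\ f_t),\qquad v_{B_t}=(f_t',\ \mathrm i\phi_t'\zeta^{3t}),
\]
where $\phi,\phi'$ are real and odd, and $f,f'$ are complex and even. Let $\mu,\mu'$ be the means of $f,f'$. The contribution of $\phi$ to $H(V)$ is
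\[
\sum_t|\phi_t-\zeta\phi_{t+1}|^2-c_1\|\phi\|^2=\cos(\pi/5)\sum_t(\phi_t-\phi_{t+1})^2\geq c_1\cos(\pi/5)\|\phi\|^2.
\]
That of $f$ is at least $(c_2-c_1)\|f-\mu\|^2-10c_1|\mu|^2$. The same bounds hold for $\phi'$ and $f'$. Balance gives $10\mu'=-\mathrm i\sum_t\phi_t\zeta^t$. Since $\phi$ is real, its Fourier coefficients at frequencies $\pm1$ have equal modulus, and Parseval's identity gives $\|\phi\|^2\geq20|\mu'|^2$. Likewise, $\|\phi'\|^2\geq20|\mu|^2$. Therefore
\[
H(V)\geq c_1\Big(\cos\frac\pi5-\frac12\Big)\big(\|\phi\|^2+\|\phi'\|^2\big)+(c_2-c_1)\big(\|f-\mu\|^2+\|f'-\mu'\|^2\big).
\]
Both coefficients are positive. If the right-hand side vanishes, then $\phi=\phi'=0$, so $\mu=\mu'=0$ and $V=0$. Lemma~\ref{lem:trap} now shows that $X$ is a trap.

\emph{Unweighted graphs.} Let $n=20T$ and $\varepsilon=1/T$. Replace each vertex with a cluster of $T$ copies, each cycle edge with a complete bipartite graph, and each edge $A_tB_t$ with a perfect matching. Give each copy the vector of the original vertex. On functions constant on clusters, the new Laplacian acts as $TL$. On their orthogonal complement, it is at least $2T>T\lambda$. This decomposition preserves admissibility, so Lemma~\ref{lem:trap} applies again. The cost is $20T^2\lambda\geq c_1n^2/20\geq n^2/53$. Cutting the $10T$ matching edges gives $\OPT\leq2n$.
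\end{proof}

\section{Proof of Proposition~\ref{prop:spheres}}\label{app:spheres}

\begin{proof}
Fix an integer $p\geq2$. By~\cite{SZ}, there are points $x_1,\dots,x_N\in\mathbf S^{k-1}$ on which every polynomial of degree at most $2p$ has the same average as on the sphere. After appending their negatives, we may assume that an involution of the indices sends each point to its antipode.

Give the pair $ij$ a weight proportional to $(1+\ip{x_i}{x_j})^p$. Normalize so that the weight matrix $W$, diagonal included, has row sums one. The Laplacian is $L_0=I-W$. By the averaging property and the Funk--Hecke and Rodrigues formulas~\cite[Ch.~2]{AH}, spherical harmonics of degree $l\leq p$ restrict to eigenvectors of $W$, with eigenvalue
\[
\prod_{j=0}^{l-1}\frac{p-j}{p+k-1+j}.
\]
These restrictions span the range of $W$, so the other eigenvalues are zero. Hence the three smallest distinct eigenvalues of $L_0$ are $0$, on constants, $\lambda_1$, on linear functions, and $\lambda_2$, where
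\[
\lambda_1=\frac{k-1}{p+k-1},\qquad\lambda_2=\frac{k(2p+k-1)}{(p+k-1)(p+k)}.
\]

Choose $\lambda>\max\{0,\lambda_1-\lambda_2/k\}$. Take two copies of this graph, and join corresponding vertices by edges of weight $\lambda/2$. The result is connected and has $n=2N$ vertices. Let $X$ assign $x_i$ to both copies of $i$. Then $X$ is feasible and $LX=\lambda_1X$. Separating the copies gives $\OPT\leq n\lambda$.

Write an admissible matrix as $V'+V''$ on the first copy and $V'-V''$ on the second. Both $V'$ and $V''$ are tangent, $V'$ has mean zero, and
\[
\tfrac12H(V)=\ip{V'}{(L_0-\lambda_1I)V'}+\ip{V''}{(L_0-\lambda_1I+\lambda I)V''}.
\]
The first term is non-negative. It vanishes only if $v_i'=\Omega x_i$ for some $\Omega$. Then $(x^T\Omega x)^2$ has average zero on the points, hence on the sphere, and $\Omega$ is skew-symmetric.

For the second term, we may treat odd and even $V''$ separately. If $V''$ is odd, it has mean zero, and the term is at least $\lambda\|V''\|^2$. Suppose $V''$ is even, with mean $\mu$. Since $\sum_iP_i=N(1-1/k)I$,
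\[
N\|\mu\|^2=\sum_i\ip{v_i''}{P_i\mu}\leq\|V''\|\sqrt{N(1-1/k)}\,\|\mu\|.
\]
Even functions are orthogonal to linear ones, so
\[
\ip{V''}{L_0V''}\geq\lambda_2\big(\|V''\|^2-N\|\mu\|^2\big)\geq\frac{\lambda_2}{k}\|V''\|^2.
\]
Thus the second term is positive definite, and $X$ is a trap by Lemma~\ref{lem:trap}.

Finally, $E(X)\geq(\lambda_1/\lambda)\OPT$, and $(\lambda_1-\lambda_2/k)/\lambda_1\to(k-3)/(k-1)$ as $p\to\infty$. We can therefore choose $p$ and $\lambda$ so that $\lambda_1/\lambda>\alpha$.
\end{proof}

\section{Proof of Proposition~\ref{prop:large}}\label{app:large}

\begin{proof}
Let $k$ be large, and let $X$ be a second-order point with $a=E(X)>0$. For an array $F$, let $\bar F$ be obtained by subtracting the mean row from each row. Let $\tau\geq0$ be the smallest number such that
\begin{equation}\label{eq:tau}
H(F)\geq-\tau\Big(a\max_i\|f_i\|^2+E(F)\Big)\qquad\text{for all arrays $F$ of mean zero.}
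\end{equation}
It is finite, being at most $\sum_i|\nu_i|/a$. We derive one inequality and use it twice: first to show that $\tau=O(1/k)$, then to identify the constant~$2$.

\emph{A subspace in which the points are spread out.} Let $\delta^2=\frac1n\sum_i(1-z_i^2)\leq1$ and $m=\lceil k^{2/3}\rceil$. The operator $\frac1n\sum_ix_i^\perp(x_i^\perp)^T$ on $u^\perp$ has trace $\delta^2$. Let $U\subset u^\perp$ be spanned by all but its top $m-1$ eigenvectors, so that $\dim U=k-m$. Let $\tilde x_i$ be the projection of $x_i$ onto $U$. Then $\Sigma=\frac1n\sum_i\tilde x_i\tilde x_i^T\preceq(\delta^2/m)I$. Consequently, for vectors $t_i$ of norm at most one in any Euclidean space,
\begin{equation}\label{eq:mean}
\Big\|\frac1n\sum_i\tilde x_i\otimes t_i\Big\|\leq\frac{\delta}{\sqrt m}.
\end{equation}
Also, $|\nu_i|\leq\omega_i+\beta$ and $\|\tilde x_i\|^2\leq1-z_i^2$, so~\eqref{eq:beta} gives
\begin{equation}\label{eq:weights}
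\sum_i|\nu_i|\big(\|\tilde x_i\|^2+\delta^2\big)\leq4a.
\end{equation}

\emph{Test directions.} Let $F$ have mean zero and rows $f_i\in\R^p$ of norm at most one. Put $A=a+E(F)$. For a linear map $G\colon\R^p\to U$, define
\[
c(G)=(I-\Sigma)^{-1}\frac1n\sum_i\ip{\tilde x_i}{Gf_i}\tilde x_i\in U,\qquad V(G)_i=P_i\big(Gf_i+c(G)\big).
\]
By~\eqref{eq:mean}, the linear map $c$ has operator norm at most $2\delta/\sqrt m$. It is chosen so that $\sum_iV(G)_i$ is orthogonal to $U$. Hence $V(G)$ is admissible for all $G$ in a subspace of codimension at most $m$.

The quadratic form $G\mapsto H(\overline{V(G)})$ is non-negative on that subspace. For any $G$ of norm one, $\overline{V(G)}$ has rows of norm $O(1)$ and $E(\overline{V(G)})=O(A)$, so the form is at least $-C\tau A$ by~\eqref{eq:tau}. Its trace is therefore at least $-Cm\tau A$.

To compute the trace, let $c^*$ be the adjoint of $c$, and set
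\[
D_i=\tilde x_if_i^T+c^*(\tilde x_i),\qquad R_i=D_i^T\tilde x_i,\qquad T_i=D_i\otimes x_i.
\]
Then $V(G)_i=Gf_i+c(G)-\ip{D_i}{G}x_i$, and centering removes the term $c(G)$. Sum the quadratic form over an orthonormal basis of maps $G$, using $\sum_GG^TG=(k-m)I$ and $\sum_G\ip{D_i}{G}G=D_i$. This gives
\begin{equation}\label{eq:trace}
(k-m)H(F)-2H(F,\bar R)+H(\bar T)\geq-Cm\tau A.
\end{equation}

\emph{First use.} We have $\|D_i\|\leq3\|\tilde x_i\|$ and $\|D_i-D_j\|\leq3\|x_i-x_j\|+\|f_i-f_j\|$. Hence $E(R)$ and $E(T)$ are $O(A)$, while $\|\bar R_i\|$ and $\|\bar T_i\|^2$ are $O(\|\tilde x_i\|^2+\delta^2)$. By Cauchy--Schwarz for $E$ and by~\eqref{eq:weights},
\[
|H(F,\bar R)|+|H(\bar R)|+|H(\bar T)|=O(A).
\]
Thus~\eqref{eq:trace} gives $(k-m)H(F)\geq-C(1+m\tau)A$ for every such $F$. As~\eqref{eq:tau} is homogeneous, $(k-m)\tau\leq C(1+m\tau)$. Since $m=o(k)$, we obtain $\tau=O(1/k)$ for all $k$ above an absolute constant.

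\emph{Second use.} Take $F=Y$, a minimizer of~\eqref{eq:P} with $n$ columns, and let $\sigma=E(Y)=\SDP\leq a$. Since $\sum_i\nu_i=a$, we have $H(Y)=\sigma-a\leq0$. For $|t|\leq1$, inequality~\eqref{eq:tau} gives
\[
-Ca/k\leq H(Y+t\bar R)\leq2tH(Y,\bar R)+Ct^2a.
\]
Choosing $t=\pm k^{-1/2}$ shows that $|H(Y,\bar R)|=O(a/\sqrt k)$.

Next, let $T_i^0=\tilde x_i\otimes g_i$, where $g_i=y_i\otimes x_i$ is a unit vector. The seminorm defined by $\|F\|_*^2=E(F)+\sum_i|\nu_i|\|f_i\|^2$ satisfies $|H(F,F')|\leq\|F\|_*\|F'\|_*$. By~\eqref{eq:weights} and the bound on $c$,
\[
\|T^0\|_*^2=O(a),\qquad\|T-T^0\|_*^2=O(a/m).
\]
By~\eqref{eq:mean} and the bound on $c$, the mean row of $T$ has norm at most $3\delta/\sqrt m$. Hence $\|\bar T-T\|_*^2=O(a/m)$, and $H(\bar T)=H(T^0)+O(a/\sqrt m)$.

Because $b\perp U$, the first-order condition gives $\sum_jS_{ij}\tilde x_j=0$ for all $i$. It follows that
\[
H(T^0)=\sum_{i,j}S_{ij}\ip{\tilde x_i}{\tilde x_j}\big(\ip{g_i}{g_j}-1\big)=\sum_{i<j}w_{ij}\ip{\tilde x_i}{\tilde x_j}\|g_i-g_j\|^2\leq a+\sigma.
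\]
The last step uses $\|g_i-g_j\|^2\leq\|x_i-x_j\|^2+\|y_i-y_j\|^2$, which is equivalent to $(1-\ip{x_i}{x_j})(1-\ip{y_i}{y_j})\geq0$. Substituting into~\eqref{eq:trace},
\[
(k-m)(a-\sigma)\leq2a+Ca\Big(\frac1{\sqrt k}+\frac1{\sqrt m}+\frac mk\Big)=\big(2+O(k^{-1/3})\big)a.
\]
Therefore $\sigma\geq(1-2/k-Ck^{-4/3})a$, which proves the proposition.
\end{proof}

\section{Proof of Proposition~\ref{prop:five}}\label{app:five}

Throughout, $k\geq5$ and $X$ is a second-order point with $a=E(X)$. We need three supporting lemmas. They use the following fact repeatedly: if $N\succeq0$, then every subspace of dimension at least $k-1\geq4$ contains a unit vector $\xi$ with
\begin{equation}\label{eq:quarter}
\xi^TN\xi\leq\tfrac14\tr N.
\end{equation}

For $\theta\perp u$, let $\Omega_\theta=\theta u^T-u\theta^T$, which has operator norm $\|\theta\|$. For $\phi\in\R^n$ and $\xi\in\R^k$, our test directions are the tangent matrices
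\[
V(\phi,\xi,\theta)_i=\phi_i(P_i\xi+\Omega_\theta x_i).
\]
Write $\xi_u=\ip{u}{\xi}$, $\zeta_i=\ip{x_i^\perp}{\xi}$ and $\phi_{ij}=(\phi_i^2+\phi_j^2)/2$, and define
\begin{gather*}
a_\phi=\sum_i\omega_i\phi_i^2=\sum_{i<j}w_{ij}\phi_{ij}\|x_i-x_j\|^2,\qquad\varepsilon_\phi=E(\phi)+\sqrt{E(\phi)a_\phi},\\
N_\phi=\sum_{i<j}w_{ij}\phi_{ij}\big[(P_i-P_j)^2+(x_i-x_j)(x_i-x_j)^T\big].
\end{gather*}
We have $\tr(P_i-P_j)^2=2-2\ip{x_i}{x_j}^2\leq2\|x_i-x_j\|^2$. Hence $N_\phi\succeq0$ and $\tr N_\phi\leq3a_\phi$.

If $\phi$ and $\psi$ have disjoint supports, then $|\phi_i\psi_j|+|\phi_j\psi_i|=|\phi_i-\phi_j||\psi_i-\psi_j|$. In that case, for any arrays $F,F'$,
\begin{equation}\label{eq:disjoint}
|H(\phi F,\psi F')|\leq\sqrt{E(\phi)E(\psi)}\,\max_i\|f_i\|\max_i\|f_i'\|.
\end{equation}

\begin{lemma}\label{lem:test}
For all $p\in\R^n$,
\begin{equation}\label{eq:torque}
\beta\Big\|\sum_ip_ix_i^\perp\Big\|\leq\sum_{i<j}w_{ij}|p_i-p_j|\,\|x_i-x_j\|.
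\end{equation}
In particular, $\beta\|\sum_i\phi_i^2x_i^\perp\|\leq2\varepsilon_\phi$. Furthermore,
\begin{equation}\label{eq:test}
H(V(\phi,\xi,\theta))\leq\xi^T(N_\phi-a_\phi I)\xi+\beta\sum_i\phi_i^2q_i(\xi,\theta)+C\varepsilon_\phi\big(\|\xi\|^2+\|\theta\|^2\big),
\end{equation}
where $q_i(\xi,\theta)=z_i\|\xi^\perp\|^2+2\ip{P_i\xi}{\theta}+z_i\|\theta\|^2$.
\end{lemma}
\begin{proof}
Let $R$ have rows $R_i=\Omega_\theta x_i$. Pair the equation $SX=eb^T$ with $pR$. As $\Omega_\theta$ is skew-symmetric,
\[
-\beta\sum_ip_i\ip{\theta}{x_i}=\sum_{i<j}w_{ij}(p_i-p_j)\ip{x_i-x_j}{R_i},
\]
which gives~\eqref{eq:torque}. The particular case, and all error estimates below, follow from the Cauchy--Schwarz bound
\[
\sum_{i<j}w_{ij}|\phi_i-\phi_j|(|\phi_i|+|\phi_j|)\|x_i-x_j\|\leq2\sqrt{E(\phi)a_\phi}.
\]

Let $V^0=V(\phi,\xi,0)$. From
\[
\phi_iP_i-\phi_jP_j=\tfrac12(\phi_i+\phi_j)(P_i-P_j)+\tfrac12(\phi_i-\phi_j)(P_i+P_j),
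\]
we get $E(V^0)\leq\sum_{i<j}w_{ij}\phi_{ij}\|(P_i-P_j)\xi\|^2+C\varepsilon_\phi\|\xi\|^2$. Put $t_i=\ip{x_i}{\xi}=z_i\xi_u+\zeta_i$. The first-order condition gives $\nu_it_i=(Lt)_i-\beta\xi_u$, so
\[
-\sum_i\nu_i\phi_i^2\|P_i\xi\|^2=-a_\phi\|\xi\|^2+\sum_i\phi_i^2t_i(Lt)_i+\beta\sum_i\phi_i^2\big(z_i\|\xi^\perp\|^2-\xi_u\zeta_i\big).
\]
The middle sum equals $\sum_{i<j}w_{ij}\phi_{ij}(t_i-t_j)^2+O(\varepsilon_\phi\|\xi\|^2)$. The terms $\xi_u\zeta_i$ contribute $O(\varepsilon_\phi\|\xi\|^2)$ by~\eqref{eq:torque}. This proves~\eqref{eq:test} for $\theta=0$.

Every row of $SR$ equals $\Omega_\theta b=\beta\theta$. Hence, for any $V$,
\[
H(V,\phi R)=\beta\sum_i\phi_i\ip{v_i}{\theta}+\sum_{i<j}w_{ij}(\phi_i-\phi_j)\big(\ip{v_i}{R_j}-\ip{v_j}{R_i}\big).
\]
For $V=V^0$, this is $\beta\sum_i\phi_i^2\ip{P_i\xi}{\theta}+O(\varepsilon_\phi\|\xi\|\|\theta\|)$. For $V=\phi R$, it gives
\begin{equation}\label{eq:rot}
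H(V(\phi,0,\theta))\leq\Big(\beta\sum_iz_i\phi_i^2+E(\phi)\Big)\|\theta\|^2.
\end{equation}
Expanding $H(V^0+\phi R)$ proves~\eqref{eq:test}.
\end{proof}

Call $\psi\in\R^n$ \emph{unstable} if $\beta\sum_iz_i\psi_i^2<-2E(\psi)$. By~\eqref{eq:rot}, rotations weighted by such a $\psi$ have negative curvature. They can thus absorb $k-1$ of the balance equations for free.

\begin{lemma}\label{lem:unstable}
If $\psi$ is unstable and $\phi,\psi$ have disjoint supports, then
\[
a_\phi+2\beta\sum_i\phi_i^2(1-z_i)=O(E(\phi)).
\]
\end{lemma}
\begin{proof}
Call the left-hand side $a'$. Direct expansion gives
\begin{gather*}
q_i(\xi,-\xi^\perp)=\xi^TK_i\xi-2(1-z_i)\|\xi\|^2+2\xi_u\zeta_i,\\
\text{where}\quad\xi^TK_i\xi=2(1-z_i)\xi_u^2-2(1-z_i)\xi_u\zeta_i+2\zeta_i^2.
\end{gather*}
As $0\leq1-z_i\leq2$, the symmetric matrix $K_i$ is positive semidefinite. Its trace is $2(1-z_i)(2+z_i)\leq6(1-z_i)$. Thus $N'=N_\phi+\beta\sum_i\phi_i^2K_i$ is positive semidefinite with $\tr N'\leq3a'$, and Lemma~\ref{lem:test} gives
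\[
H(V(\phi,\xi,-\xi^\perp))\leq\xi^T(N'-a'I)\xi+C\varepsilon_\phi\|\xi\|^2.
\]
By~\eqref{eq:rot}, $H(V(\psi,0,\theta))<-E(\psi)\|\theta\|^2$ for $\theta\neq0$, so this direction is not admissible. Hence the linear map $\theta\mapsto\sum_iV(\psi,0,\theta)_i$ is injective, with range of dimension $k-1$. It follows that, for all $\xi$ in a subspace of dimension at least $k-1$, some $\theta$ makes $V(\phi,\xi,-\xi^\perp)+V(\psi,0,\theta)$ admissible. Choose a unit $\xi$ there as in~\eqref{eq:quarter} for $N'$. By~\eqref{eq:sop} and~\eqref{eq:disjoint},
\[
0\leq-\frac{a'}4+C\varepsilon_\phi-E(\psi)\|\theta\|^2+4\|\theta\|\sqrt{E(\phi)E(\psi)}\leq-\frac{a'}4+C\varepsilon_\phi+4E(\phi).
\]
Since $\varepsilon_\phi\leq E(\phi)+\sqrt{E(\phi)a'}$, we conclude that $a'=O(E(\phi))$.
\end{proof}

The last lemma is a quantitative form of the count $2(k-2)>k$.

\begin{lemma}\label{lem:blocks}
Let $a_1>0$, $a_2\geq0$ and $0<m_1\leq m_2$. For $l=1,2$, let $N_l,B_l$ be positive semidefinite $k\times k$ matrices with $\tr N_l\leq3a_l$ and $\tr B_l=m_l$, and let $M_l=m_lI-B_l$. Then $M_1\xi_1+M_2\xi_2=0$ has a non-zero solution with
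\[
\Phi:=\sum_{l=1}^2\xi_l^T(N_l-a_lI)\xi_l\leq-2^{-18}a_1\big(\|\xi_1\|^2+\|\xi_2\|^2\big).
\]
\end{lemma}
\begin{proof}
Let $\{l,l'\}=\{1,2\}$. At least $k-1$ eigenvalues of $M_{l'}$ are $m_{l'}/2$ or more. The vectors that $M_l$ maps into the span of the corresponding eigenvectors form a subspace of dimension at least $k-1$. By~\eqref{eq:quarter}, there is thus a solution with
\begin{equation}\label{eq:absorb}
\|\xi_l\|=1,\qquad\xi_l^T(N_l-a_lI)\xi_l\leq-a_l/4,\qquad\|\xi_{l'}\|\leq2m_l/m_{l'}.
\end{equation}
This does not use $m_1\leq m_2$. If $a_2\leq a_1/64$, take $l=1$. Then $\|\xi_2\|\leq2$ and $\Phi\leq-a_1/4+8a_2\leq-a_1/8$, which suffices.

Otherwise, it is enough to find a non-zero solution with $\Phi\leq-c\sum_la_l\|\xi_l\|^2$, where $c=2^{-12}$. We do so without using $m_1\leq m_2$. Rescaling $\xi_l$ by $\sqrt{a_l}$, we may then assume $a_1=a_2=1$.

Suppose the third largest eigenvalue of each $N_l$ is at most $1-c$. The pairs in which each $\xi_l$ is orthogonal to the top two eigenvectors of $N_l$ form a space of dimension $2k-4>k$. It contains a non-zero solution, as required.

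If not, we may assume that the third eigenvalue of $N_2$ exceeds $1-c$. The trace bound then gives $N_2\preceq(1+2c)I$. If $m_1\leq8m_2$, use~\eqref{eq:absorb} with $l=1$ to get $\Phi\leq-1/4+2c\cdot16^2=-1/8$. If $m_1>8m_2$, use it with $l=2$ to get $\Phi\leq-1/4+2/16=-1/8$. In both cases, $\|\xi_1\|^2+\|\xi_2\|^2\leq257<1/(8c)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:five}]
Let $Y$ be a global minimizer of~\eqref{eq:P} with $k_0$ columns, and let $\sigma=E(Y)$. By Propositions~\ref{prop:limit} and~\ref{prop:large}, $\sigma\leq2\,\SDP$. The rows of $Y$ lie in a sphere $\mathbf S$ whose dimension is an absolute constant. We may assume $a>\sigma$. Let $\eta=\sqrt{a\sigma}\geq\sigma$. It suffices to prove that $a=O(\eta)$. Since $Y$ has mean zero,
\begin{equation}\label{eq:spread}
\sum_i\|y_i-y\|^2=2n\qquad\text{for every }y\in\mathbf S.
\end{equation}

Let $r\geq0$ be the smallest radius such that, for some $y_*\in\mathbf S$, the set $\{i:\|y_i-y_*\|\leq r\}$ supports an unstable vector. The minimum is attained, since $\mathbf S$ is compact and there are finitely many sets of vertices. Put $r=\infty$ if no vector is unstable.

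\emph{Step 1: localization.} Let $0<\ell<r$ with $\ell\leq1$. We claim that every $4$-Lipschitz function $g\colon\mathbf S\to[-4,4]$ satisfies
\begin{equation}\label{eq:ims}
\Big|\beta\sum_iz_ig(y_i)\Big|=O(\sigma/\ell^2).
\end{equation}
Choose functions $\chi_s$ on $\R^{k_0}$, with supports of diameter at most $\ell$, such that
\[
\sum_s\chi_s^2=1,\qquad\sum_s\big(\chi_s(y)-\chi_s(y')\big)^2\leq C\|y-y'\|^2/\ell^2.
\]
For example, take products of integer translates of $\cos(\pi t/2)\mathbf 1_{|t|\leq1}$, on a grid of mesh $\ell/(2\sqrt{k_0})$. Since $\ell<r$, none of the vectors $\psi^s_i=\chi_s(y_i)\sqrt{5\pm g(y_i)}$ is unstable. Summing over $s$ and using $\sum_iz_i=0$ gives
\[
\pm\beta\sum_iz_ig(y_i)\geq-2\sum_sE(\psi^s)\geq-C\sigma/\ell^2.
\]

\emph{Step 2: consequences of a small unstable set.} Suppose $r\leq1/2$. Let
\[
d_i=\|y_i-y_*\|,\qquad\phi_i=\max\{d_i-r,0\},\qquad p_i=\ip{y_i}{y_*}.
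\]
Then $E(\phi)\leq\sigma$, and Lemma~\ref{lem:unstable} gives
\begin{equation}\label{eq:outside}
a_\phi+2\beta\sum_i\phi_i^2(1-z_i)=O(\sigma).
\end{equation}
By~\eqref{eq:spread} and the triangle inequality, $\sum_i\phi_i^2\geq(\sqrt2-1/2)^2n$. If $r>0$, then~\eqref{eq:ims} with $\ell=r/2$ gives $\beta\sum_iz_i\phi_i^2=O(\sigma/r^2)$. Together with~\eqref{eq:outside}, this shows $n\beta r^2=O(\sigma)$, which also holds if $r=0$.

Since $z$ and $p$ have mean zero, we can define
\[
\Delta=\sum_i(1-z_i)(1-p_i)=n+\sum_iz_ip_i=\sum_i(1+z_i)(1+p_i).
\]
From $1-p_i=d_i^2/2\leq\phi_i^2+r^2$ and~\eqref{eq:outside}, we obtain
\begin{equation}\label{eq:Delta}
\beta\Delta=O(\sigma).
\end{equation}

\emph{Step 3: the case $r\leq1/2$ and $\Delta\leq n/2$.} Let $\chi_i=1+p_i\in[0,2]$. Then $E(\chi)\leq\sigma$, $\varepsilon_\chi=O(\eta)$, $\sum_i\chi_i=n$ and $\sum_i\chi_iz_i=\Delta-n\leq-n/2$. For a unit vector $\xi$, let $W_i=P_i\xi+\Omega_{\xi^\perp}x_i$. Direct expansion gives
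\begin{align*}
W_i&=\xi_ux_i^\perp-\zeta_ix_i^\perp+(1+z_i)\big[\xi^\perp-\xi_ux_i^\perp+((1-z_i)\xi_u-\zeta_i)u\big],\\
q_i(\xi,\xi^\perp)&=2\xi_u\zeta_i-2\zeta_i^2+2(1+z_i)\big(\|\xi^\perp\|^2-\xi_u\zeta_i\big).
\end{align*}
As $\|x_i^\perp\|^2\leq2(1+z_i)$, everything after the first term in each line is $O(1+z_i)$. Using~\eqref{eq:torque} for the first terms and~\eqref{eq:Delta} for the others,
\[
\beta\Big\|\sum_i\chi_iW_i\Big\|=O(\eta),\qquad\beta\sum_i\chi_i^2q_i(\xi,\xi^\perp)=O(\eta).
\]
We also have $\|\sum_i\chi_iW_i\|\leq2n$.

The component of $\sum_i\chi_i\Omega_\theta x_i$ orthogonal to $u$ is $(\sum_i\chi_iz_i)\theta$, of norm at least $n\|\theta\|/2$. These sums therefore fill a subspace of dimension $k-1$ as $\theta$ varies. Hence, for all unit $\xi$ in a subspace of dimension at least $k-1$, there is a $\theta$ such that $V(\chi,\xi,\xi^\perp+\theta)$ is admissible, with
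\[
\|\theta\|\leq4\qquad\text{and}\qquad n\beta\|\theta\|=O(\eta).
\]
Since $q_i(\xi,\xi^\perp+\theta)=q_i(\xi,\xi^\perp)+O(\|\theta\|)$, the term involving $\beta$ in~\eqref{eq:test} is $O(\eta)$. Choose $\xi$ as in~\eqref{eq:quarter} for $N_\chi$. Then~\eqref{eq:sop} and~\eqref{eq:test} give $0\leq-a_\chi/4+O(\eta)$.

For each $i$, either $d_i\geq1$ and $\phi_i\geq1/2$, or $d_i<1$ and $\chi_i\geq1$. With~\eqref{eq:outside}, we conclude that $a\leq4(a_\phi+a_\chi)=O(\eta)$.

\emph{Step 4: the remaining cases.} If $r>1/2$, apply~\eqref{eq:ims} with $\ell=1/2$. If $r\leq1/2$ and $\Delta>n/2$, then $n\beta=O(\sigma)$ by~\eqref{eq:Delta}. Either way, all functions $g$ as in Step~1 satisfy
\begin{equation}\label{eq:flat}
\Big|\beta\sum_iz_ig(y_i)\Big|=O(\sigma).
\end{equation}
Cover $\mathbf S$ with $O(1)$ balls of radius $1/4$ centered on $\mathbf S$. One center $y$ satisfies $\sum_{i:\|y_i-y\|\leq1/4}\omega_i\geq a/C$. Define
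\[
\phi^{(1)}_i=\max\{\tfrac12-\|y_i-y\|,0\},\qquad\phi^{(2)}_i=\max\{\|y_i-y\|-\tfrac12,0\}.
\]
These vectors have disjoint supports, and $E(\phi^{(l)})\leq\sigma$. Let
\[
a_l=a_{\phi^{(l)}},\qquad N_l=N_{\phi^{(l)}},\qquad m_l=\sum_i\phi_i^{(l)},\qquad M_l=\sum_i\phi_i^{(l)}P_i.
\]
Then $a_1\geq a/C$ and $0<m_1\leq n/2$. Distances on $\mathbf S$ are at most $2$, so~\eqref{eq:spread} gives $\sum_i\|y_i-y\|\geq n$, and $m_2\geq n/2$. Lemma~\ref{lem:blocks} thus provides a non-zero pair $(\xi_1,\xi_2)$ for which $V=V(\phi^{(1)},\xi_1,0)+V(\phi^{(2)},\xi_2,0)$ is admissible. By~\eqref{eq:disjoint}, \eqref{eq:test} and~\eqref{eq:flat},
\[
0\leq H(V)\leq\big(-2^{-18}a_1+C\eta\big)\big(\|\xi_1\|^2+\|\xi_2\|^2\big).
\]
Hence $a=O(\eta)$ in these cases too.

In all cases $a\leq C\sqrt{a\sigma}$, so $a\leq C^2\sigma\leq2C^2\,\SDP$.
\end{proof}

\end{document}
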